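# Sample complexity of minimizing an expected DC loss with application to weakly convex learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to find an $\varepsilon$-critical point of an expected DC (Difference of Convex) loss in unrestricted dimension. If the initial optimality gap is $\Delta$, the DC Algorithm (DCA) finds such a point by solving about $\Delta/\varepsilon$ convex programs, and one can give each of them a fresh sample. We prove that no estimator improves on this by more than a polylogarithmic factor, even with unlimited computation and reuse of the data. For Lipschitz components on a bounded set, the sample complexity is therefore $\tilde\Theta(\varepsilon^{-3})$, against $\Theta(\varepsilon^{-2})$ for convex programs. For strongly convex components it is $\Theta(\varepsilon^{-2})$, against $\Theta(\varepsilon^{-1})$. As an application, finding an $\eta$-stationary point of a weakly convex Lipschitz loss requires $\Theta(\eta^{-4})$ observations.

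## 1. Introduction

This paper concerns the stochastic DC program

$$\min_{x\in\mathbb R^d}\ F(x):=G(x)-H(x),\qquad G(x)=\mathbb E\,g(x,\xi)+\chi_\Omega(x),\quad H(x)=\mathbb E\,h(x,\xi),\tag{1}$$

where $g(\cdot,\xi)$ and $h(\cdot,\xi)$ are convex and possibly nonsmooth, and $\chi_\Omega$ is the indicator function of a convex set. The law of $\xi$ is known only through independent observations $\xi_1,\dots,\xi_n$. Replacing it by the empirical law gives a large sum of DC functions,

$$\min_{x\in\Omega}\ \frac1n\sum_{i=1}^n\big[g(x,\xi_i)-h(x,\xi_i)\big].\tag{2}$$

Le Thi et al. (2020) designed a stochastic DCA and an inexact version of it for (2). One of their motivations was that $n$ must be very large for (2) to represent (1) well. We ask how large $n$ has to be before any method can find an approximate critical point of (1).

We call $x$ *$\varepsilon$-critical* if $\partial_\varepsilon G(x)\cap\partial_\varepsilon H(x)\neq\emptyset$. When $H=0$, this says that $x$ is an $\varepsilon$-solution of a convex program. For $M$-Lipschitz losses with strong convexity modulus $\rho\ge0$ on a set of diameter $D$, the sample size for that task is of order

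$$m:=\min\Big\{\frac{M^2D^2}{\varepsilon^2},\ \frac{M^2}{\rho\,\varepsilon}\Big\}\tag{3}$$

(Nemirovski et al., 2009; Agarwal et al., 2012). DCA (Pham Dinh & Le Thi, 1997) reduces (1) to about $\Delta/\varepsilon$ convex programs. A sample of size $m$ suffices for any one of them that is fixed in advance, so one might hope that a single such sample serves for all of them.

The known dimension-free guarantees instead use fresh observations at each step. This is the case for DC programs (Nitanda & Suzuki, 2017; Xu et al., 2019; Hu et al., 2024) and for weakly convex losses (Davis & Drusvyatskiy, 2019). The general uniform convergence bound of Davis & Drusvyatskiy (2022) allows reuse, but needs a sample size proportional to $d$. The lower bounds of Carmon et al. (2020), Arjevani et al. (2023), Li & Pan (2026) and Peng et al. (2026) count calls to a local oracle, as do those of Chen et al. (2026), who allow samples to be revisited. They do not constrain an estimator that receives the complete losses. This distinction matters: for convex losses, Foster et al. (2019) showed that sample complexity can be much smaller than oracle complexity. Arora et al. (2023) pointed out the absence of sample complexity lower bounds for stationary points beyond the convex ones.

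Our main result (Theorems 1 and 2) is that the sample complexity of (1) is

$$\frac{\Delta}{\varepsilon}\cdot m$$

up to a polylogarithmic factor. This is the number of DCA iterations times the sample size of one convex program. The lower bound holds even when $H$ is a known quadratic. It covers every method that works on (2), including stochastic DCA run for arbitrarily many epochs and exact global minimization. When $\rho D^2\ge\Delta$, and for weakly convex losses, we also remove the logarithms (Theorem 3).

The proof uses observations that each reveal a random fraction $p$ of a long vector of signs, so that a fraction $(1-p)^n$ stays unseen. This device comes from the counterexample to empirical risk minimization of Shalev-Shwartz et al. (2009), where a regularized estimator can ignore the unseen coordinates. We place it in a chain, in the spirit of Carmon et al. (2020), whose links double the influence of each coordinate. Every approximate critical point must complete the chain, and a chain of length $T$ then forces $n\gtrsim T/p$. The links use product states and partial traces, which are standard in quantum information theory.

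Section 2 gives the upper bound and Section 3 the lower bound. Section 4 treats strongly convex components and weakly convex losses, and Section 5 concludes.

## 2. Inexact DCA with fresh samples

We first fix notation. Norms are Euclidean, and $c,C$ denote positive universal constants whose values may change. A function is $\rho$-convex if it is convex after subtraction of $\frac\rho2\|\cdot\|^2$. The $\varepsilon$-subdifferential of $G$ at $x\in\operatorname{dom}G$ is

$$\partial_\varepsilon G(x)=\{v:\ G(x')\ge G(x)+\langle v,x'-x\rangle-\varepsilon\ \ \forall x'\in\mathbb R^d\}.$$

An instance of (1), in any dimension, is *admissible* if:

- $\Omega$ is compact and convex, contains $0$, and has diameter at most $D$;
- each $g(\cdot,\xi)$ is $\rho$-convex and $M$-Lipschitz on $\Omega$;
- each $h(\cdot,\xi)$ is finite and $\rho$-convex on $\mathbb R^d$, with subgradients of norm at most $M$ on $\Omega$;
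- $F(0)-\min F\le\Delta$.

We assume throughout that

$$0<\varepsilon\le\Delta\le MD,\qquad \rho D\le M.\tag{4}$$

The two upper bounds involving $M$ cost only constants, since every admissible instance has gap at most $2MD$ and satisfies $\rho\operatorname{diam}\Omega\le4M$. Condition (4) implies $\rho\Delta\le M^2$ and $m\ge\Delta/\varepsilon$.

An *estimator* knows $\Omega,g,h$ and the parameters, and maps $\xi_1,\dots,\xi_n$ to a point, possibly at random. Let $n^*$ be the least $n$ for which some estimator returns an $\varepsilon$-critical point with probability at least $2/3$ on every admissible instance.

Let $g',h'$ be measurable selections of subgradients of norm at most $M$ on $\Omega$.

**Algorithm 1.** Inexact DCA with fresh samples

**Initialization:** $x^0=0$, $I=\lceil6\Delta/\varepsilon\rceil$, $b=\lceil144m\rceil$.

**For** $l=0,\dots,I-1$:

1. Consider $\min_x\{G(x)-\langle v^l,x\rangle\}$, where $v^l=\mathbb E\,h'(x^l,\xi)\in\partial H(x^l)$.
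2. Run $b$ projected stochastic subgradient steps on this program, each using $g'(x,\xi)-h'(x^l,\xi)$ with a fresh $\xi$. Let $x^{l+1}$ be the averaged iterate.

**Output** $x^l$ for a uniformly random $l\in\{0,\dots,I-1\}$.

The following guarantee is obtained by a standard argument.

**Theorem 1.** $n^*\le Cm\Delta/\varepsilon$.

*Proof.* Let $\gamma_l$ and $\delta_l$ be the optimality gaps of $x^l$ and $x^{l+1}$ in the $l$-th convex program. With stochastic subgradients of norm at most $2M$, suitable step sizes and averaging give $\mathbb E\delta_l\le2MD/\sqrt b$ (Nemirovski et al., 2009) or $\mathbb E\delta_l\le8M^2/(\rho b)$ (Lacoste-Julien et al., 2012). The better choice gives $\mathbb E\delta_l\le\varepsilon/6$.

Convexity of $H$ gives $F(x^{l+1})\le F(x^l)-\gamma_l+\delta_l$. Hence the output index satisfies $\mathbb E\gamma_l\le\Delta/I+\varepsilon/6\le\varepsilon/3$. Since $v^l\in\partial_{\gamma_l}G(x^l)\cap\partial H(x^l)$, Markov's inequality completes the proof. ∎

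## 3. A lower bound for all estimators

**Theorem 2.** *Let $\ell=1+\log(MD/\varepsilon)$. If $\Delta\ge C\varepsilon\ell^{28}$, then*

$$n^*\ \ge\ \frac{c}{\ell^{44}}\cdot\frac{\Delta}{\varepsilon}\cdot\min\Big\{\frac{M^2D^2}{\varepsilon^2},\ \frac{M^2}{\rho\,\varepsilon}\Big\}.$$

*With fewer observations, every estimator succeeds with probability at most $1/100$ on some admissible instance in which $h$ is a deterministic quadratic form.*

The powers of $\ell$ have not been optimized. We build a normalized instance in Sections 3.1 and 3.2, locate its critical points in Section 3.3, and rescale it in Section 3.4.

### 3.1. Encoding a vector of signs

Fix integers $T\ge1$ and $N\ge2^T$, and let $p\in(0,1/2]$. The unknown parameter is $\theta\in\{\pm1\}^N$. An observation is $\xi=(A,\theta|_A)$, where $A$ contains each $i\in\{1,\dots,N\}$ independently with probability $p$.

For $\kappa\in(0,1)$, choose nonnegative unit vectors $e_\kappa(+1),e_\kappa(-1)\in\mathbb R^2$ with inner product $\kappa$. In $E=(\mathbb R^2)^{\otimes N}$, put

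$$\phi_\kappa(s)=e_\kappa(s_1)\otimes\cdots\otimes e_\kappa(s_N),\qquad s\in\{\pm1\}^N.$$

These nonnegative unit vectors form a basis of $E$, and $\langle\phi_\kappa(s),\phi_\kappa(s')\rangle=\kappa^{|\{i:s_i\ne s_i'\}|}$. For each integer $k\le T+1$, called a *level*, let

$$\kappa_k=\exp\big(-2^k/(4N)\big),\qquad u_k=\phi_{\kappa_k}(\theta).$$

Then

$$2^k/(4N)\le1-\kappa_k^2\le2^k/(2N).\tag{5}$$

The known vector $x_0:=\phi_{\kappa_0}(1,\dots,1)$ satisfies $\langle x_0,u_0\rangle^2\ge e^{-1/2}>1/2$.

Let $P^\pm_{k,i}$ act on the $i$-th factor of $E$ as the orthogonal projector onto $e_{\kappa_k}(\pm1)$, and write $P_{k,i}=P^{\theta_i}_{k,i}$. For fixed $k$, the $P_{k,i}$ commute. Define

$$Q_{k,A}=\mathrm{Id}-\prod_{i\in A}P_{k,i},\qquad S_k(\zeta)=\prod_{i=1}^N\big(P_{k,i}+\zeta(\mathrm{Id}-P_{k,i})\big),\quad 0\le\zeta\le1.$$

The projector $Q_{k,A}$ is determined by $\xi$ and annihilates $u_k$. The operator $S_k(\zeta)$ fixes $u_k$ and increases with $\zeta$ from $u_ku_k^\top$ to $\mathrm{Id}$. Moreover,

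$$\mathbb E\,Q_{k,A}=\mathrm{Id}-\Pi_k,\qquad\text{where }\Pi_k:=S_k(1-p).$$

The first lemma provides known maps that go up one level and down several levels.

**Lemma 1.** *Let $L\ge1$ be an integer. For $k\le T$ there are maps $U_k,V_k:E\to E$, independent of $\theta$, each of the form $x\mapsto B(x,x)$ with $B$ bilinear of norm at most one, such that:*

a) *$U_k(tu_k)=t^2u_{k+1}$ and $\langle u_{k+1},U_k(x)\rangle=\langle u_k,x\rangle^2$;*

b) *$\langle u_{k-L+1},V_k(x)\rangle=\langle x,S_k(\zeta_k)x\rangle$ for some $\zeta_k\in[1-2^{1-L},1]$.*

*Proof.* The linear map $J_{\kappa,\kappa'}:\phi_{\kappa\kappa'}(s)\mapsto\phi_\kappa(s)\otimes\phi_{\kappa'}(s)$ preserves inner products of basis vectors, so it is an isometry. Write $J_k=J_{\kappa_k,\kappa_k}$. Since $\kappa_{k+1}=\kappa_k^2$, we have $J_ku_{k+1}=u_k\otimes u_k$.

a) Take $U_k(x)=J_k^\top(x\otimes x)$.

b) Put $\kappa=\kappa_{k-L}$, $u=u_{k-L}$ and $J=J_{\kappa,\kappa_k/\kappa}$. Identify $E\otimes E$ with matrices, let $X=Jx$, and take $V_k(x)=J_{k-L}^\top(XX^\top)$. The norm bound follows from submultiplicativity of the Frobenius norm. Also,

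$$\langle u_{k-L+1},V_k(x)\rangle=u^\top XX^\top u=\langle x,J^\top(uu^\top\otimes\mathrm{Id})Jx\rangle.$$

The last operator is a tensor product of $N$ symmetric $2\times2$ matrices. The $i$-th matrix fixes $e_{\kappa_k}(\theta_i)$, and its quadratic form equals $\kappa^2$ at $e_{\kappa_k}(-\theta_i)$. Its second eigenvalue $\zeta_k$ therefore satisfies $\kappa^2=\kappa_k^2+\zeta_k(1-\kappa_k^2)$. By (5), $1-\zeta_k=(1-\kappa^2)/(1-\kappa_k^2)\le2^{1-L}$. ∎

The second lemma shows that level $T$ cannot be estimated.

**Lemma 2.** *Let $\theta$ be uniform and $n\le T/(4p)$. Every estimator $\hat x\in E$ with $\|\hat x\|\le1$ satisfies*

$$\mathbb E\langle\hat x,S_T(\zeta)\hat x\rangle\le\exp\big(-(1-\zeta)2^{T/2}/16\big).$$

*Proof.* Given the observations, the unseen signs are independent and uniform. The average of $P^+_{T,i}$ and $P^-_{T,i}$ has norm $(1+\kappa_T)/2$. If $\nu$ signs are unseen, the conditional expectation of $S_T(\zeta)$ thus has norm $\big(1-(1-\zeta)(1-\kappa_T)/2\big)^\nu$.

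The number $\nu$ is binomial with parameters $N$ and $(1-p)^n$. The expectation in the statement is therefore at most

$$\exp\big(-N(1-p)^n(1-\zeta)(1-\kappa_T)/2\big).$$

Finally, $1-\kappa_T\ge2^T/(8N)$ and $(1-p)^n\ge4^{-pn}\ge2^{-T/2}$. ∎

### 3.2. The normalized DC program

Assume now that $L$ and $q$ are integers with

$$L\ge3,\qquad T=2^q-1,\quad q\le L,\qquad T\ge2L+12,\qquad 2^{1-L}\le p\le1/2.\tag{6}$$

The integer $N$ will be taken sufficiently large.

The variable is $z=(x,y)$. The part $x=(x_1,\dots,x_T)\in E^T$ stores rough copies of $u_1,\dots,u_T$. We keep the fixed vector $x_0$ and put $x_{T+1}=0$. The part $y$ has blocks $y_{j,l}\in E$ for $0\le j\le T$ and $1\le l\le L+1$, and the block $y_{j,l}$ has level $j-L+l$.

The $j$-th group of blocks of $y$ will turn a rough copy of $u_j$ into accurate copies of $u_j$ and $u_{j+1}$. The expensive random penalty will act only on $y$. Only $O(L)$ groups will be in use at once, so $y$ can be confined to a small ball. This is what gives the exponent 3 when $\rho=0$.

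**Feasible set.** Operators $P_i^\pm$, $P_i$ and $Q_A$ act on $y$ block by block, each at the level of its block. Put $\omega=4L^22^T/N$. Let $\Omega$ be the set of $z$ whose blocks are all entrywise nonnegative with norm at most one, and which satisfy

$$\|y\|\le2L,\qquad\|(\mathrm{Id}-P_i^\pm)y\|^2\le\omega\quad\text{for all $i$ and both signs}.\tag{7}$$

This set is compact and convex, contains $0$, and does not depend on $\theta$.

Call $y$ *aligned* if $y_{j,l}=t_{j,l}u_{j-L+l}$ for scalars $t_{j,l}$. By (5), every aligned $y$ with $\|y\|\le2L$ satisfies (7). Let $\bar y$ be the orthogonal projection of $y$ onto the aligned vectors. If $(x,y)\in\Omega$, the coefficients of $\bar y$ lie in $[0,1]$ and $(x,\bar y)\in\Omega$.

**Weights.** Fix smooth functions $a_-,a_+:\mathbb R\to[0,1]$ with disjoint supports, such that $a_-=1$ on $(-\infty,1/4]$ and $a_+=1$ on $[3/4,\infty)$. Arrange $1,\dots,T$ in a perfect binary search tree. With $\sigma_k=\|x_k\|^2$, define $w_0=1$ and

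$$w_j(x)=\prod_{k>j}a_-(\sigma_k)\prod_{k<j}a_+(\sigma_k),$$

where $k$ runs over the ancestors of $j$. Near any point, one of $a_\pm(\sigma_k)$ vanishes identically for each $k$. Thus all weights vanish locally, except $w_0$ and those on one path from the root. At most $L+1$ weights remain.

**Coupling.** Let $\delta=1/(40L)$ and $\psi(t)=\sqrt{\delta^2+t^2}-\delta$. For a block $v$ of level $k$, put

$$\Psi(v)=\frac{U_k(v)}{\delta+\sqrt{\delta^2+\|v\|^2}}.$$

Then $\Psi(tu_k)=\psi(t)u_{k+1}$. For $t\ge0$ we have $t-\delta\le\psi(t)\le t$ and $0\le\psi'(t)\le1$. Define $R=\sum_{j=0}^Tw_jR_j$, where

$$R_j=\langle y_{j,1},V_j(x_j)\rangle+\sum_{l=2}^{L+1}\Big(\langle y_{j,l},\Psi(y_{j,l-1})\rangle-\tfrac12\|\Psi(y_{j,l-1})\|^2\Big)+\langle y_{j,L},x_j\rangle+\langle y_{j,L+1},x_{j+1}\rangle.$$

On the unit ball, $\Psi$ and its derivative are $O(1)$, and its second derivative is $O(1/\delta)$. Hence, on $\Omega$, $R_j$ and its gradient are $O(L)$, and its Hessian is $O(L^2)$. The weight $w_j$ has gradient $O(L)$ and Hessian $O(L^2)$. Since at most $L+1$ terms contribute locally, there is a universal $C_0\ge1$ such that, on $\Omega$ and for every $k$,

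$$|R|,\ \ \|\nabla R\|,\ \ \|\nabla^2R\|,\ \ \Big|\sum_jR_j\frac{\partial w_j}{\partial\sigma_k}\Big|\ \le\ \Lambda:=C_0L^4.\tag{8}$$

**Loss.** Put $K=42\Lambda$, $h(z)=\frac K2\|z\|^2$ and $g=f+h$, where

$$f(z,\xi)=\frac{5\Lambda}{\sqrt p}\|Q_Ay\|+40\Lambda\sum_{j=1}^T\|Q_{j,A}x_j\|^2+\tfrac12\|y\|^2-20\Lambda\|x\|^2-R(z).$$

On $\Omega$ we have $F=F_0+W$, with

$$F_0(z)=\tfrac12\|y\|^2+20\Lambda\sum_{j=1}^T\big(\sigma_j-2\langle x_j,\Pi_jx_j\rangle\big)-R(z),\qquad W(y)=\frac{5\Lambda}{\sqrt p}\,\mathbb E\|Q_Ay\|.$$

The following properties on $\Omega$ follow from (8), $\|x\|\le\sqrt T$ and $\|y\|\le2L$:

- $g$ and $h$ are $1$-convex;
- $g$ and $h$ have subgradients of norm at most $CL^4\sqrt T$ in $x$ and $CL^5/\sqrt p$ in $y$;
- $F(0)-\min F\le CL^4T$;
- $\|\nabla_yF_0\|\le2\Lambda$ and $\|\nabla^2F_0\|\le K$.

The penalty $W$ vanishes on aligned vectors. Outside a very small neighborhood of them it grows linearly.

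**Lemma 3.** *If $(x,y)\in\Omega$ and $r=\|y-\bar y\|$ satisfies $pr^2\ge\omega$, then $W(y)\ge3\Lambda r$.*

*Proof.* The projectors $(\mathrm{Id}-P_i)\prod_{i'<i}P_{i'}$ are mutually orthogonal, and their sum maps $y$ to $y-\bar y$. Let $\mu_i$ be the squared norm of the image of $y$ under the $i$-th one. Then $\sum_i\mu_i=r^2$, $\mu_i\le\omega$, and

$$\|Q_Ay\|^2\ge Y:=\sum_{i\in A}\mu_i.$$

We have $\mathbb EY=pr^2$ and $\mathbb EY^2\le(pr^2)^2+p\omega r^2\le2(pr^2)^2$. Hölder's inequality gives $\mathbb E\sqrt Y\ge(\mathbb EY)^{3/2}(\mathbb EY^2)^{-1/2}\ge r\sqrt{p/2}$. ∎

### 3.3. Location of the critical points

**Lemma 4.** *If $H=\frac K2\|\cdot\|^2$ and $z$ is $\varepsilon$-critical, then*

$$F(z')\ge F(z)-K\|z'-z\|^2-2\varepsilon\qquad\text{for all }z'\in\Omega.\tag{9}$$

*Proof.* Let $v\in\partial_\varepsilon G(z)\cap\partial_\varepsilon H(z)$. Apply the inequality for $G$ at $z'$ and the inequality for $H$ at $2z-z'$, and add them. The terms in $v$ cancel. Then use $H(2z-z')+H(z')=2H(z)+K\|z'-z\|^2$. ∎

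Set

$$\eta_0=\frac1{160L^2},\qquad \tau=\frac{\eta_0}{6K},\qquad\varepsilon_0=\frac{K\tau^2}4=cL^{-8},\qquad r_0=\frac{4\varepsilon_0}\Lambda.$$

These choices give $Kr_0^2\le\varepsilon_0$. Take $N$ so large that $\omega\le pr_0^2$.

**Proposition 1.** *Every $\varepsilon_0$-critical point $z=(x,y)$ satisfies $\langle x_T,\Pi_Tx_T\rangle\ge1/10$.*

*Proof.* a) *Reduction to aligned vectors.* Suppose that $\|y-\bar y\|>r_0$, and move $y$ a distance $r_0$ toward $\bar y$. The function $W$ decreases linearly to zero on this segment, so by Lemma 3 it drops by at least $3\Lambda r_0$. The function $F_0$ rises by at most $2\Lambda r_0$. Hence $F$ drops by at least $\Lambda r_0=4\varepsilon_0$, which contradicts (9).

Therefore $\bar z=(x,\bar y)$ satisfies $\|\bar z-z\|\le r_0$ and $F(\bar z)\le F(z)+8\varepsilon_0$. By (9),

$$F(z')\ge F(\bar z)-2K\|z'-\bar z\|^2-12\varepsilon_0\qquad(z'\in\Omega).$$

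Call $v$ a *test direction* if $\|v\|\le1$, its $y$-part is aligned, and $\bar z+\tau v\in\Omega$. The penalty $W$ vanishes at $\bar z$ and at $\bar z+\tau v$. Taylor's formula then gives

$$\langle\nabla F_0(\bar z),v\rangle\ge-6K\tau=-\eta_0\qquad\text{for every test direction }v.\tag{10}$$

Let $t_{j,l}\in[0,1]$ be the coefficients of $\bar y$.

b) *The constraint $\|y\|\le2L$ is inactive.* Let $y^\circ$ be the part of $\bar y$ in the groups with $w_j(x)=0$. If $\|y^\circ\|\ge1$, then $-y^\circ/\|y^\circ\|$ is a test direction with derivative $-\|y^\circ\|$, contrary to (10). The other groups contain at most $(L+1)^2$ blocks, so $\|\bar y\|\le L+2$. Consequently, increasing any one coefficient $t_{j,l}\le1-\tau$ is a test direction.

c) *Choice of a group.* Start at the root of the tree. At node $k$, go left if $\sigma_k\le1/4$, go right if $\sigma_k\ge3/4$, and stop otherwise. Every visited node has weight one.

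If the search stops, let $j$ be the stopping node and put $k=j$. Otherwise, let $j$ be the last node at which it went right, or $j=0$ if there is none, and put $k=j+1$. In this second case, either $j=T$ or the search went left at $j+1$. In both cases,

$$w_j=1,\qquad\sigma_j>1/4,\qquad\text{and}\quad\sigma_k<3/4\ \text{ if }j<T.$$

d) *The block $x_j$ is a rough copy of $u_j$.* For $j\ge1$, apply (10) to the direction $-x_j$. This gives

$$40\Lambda\big(\sigma_j-2\langle x_j,\Pi_jx_j\rangle\big)\le\Lambda+\eta_0\le2\Lambda,$$

so $\langle x_j,\Pi_jx_j\rangle\ge1/10$. The same bound holds for $j=0$ by the choice of $x_0$.

If $j=T$, the proposition follows. Suppose that $j<T$. Since $\zeta_j\ge1-p$, Lemma 1 gives

$$\beta:=\langle u_{j-L+1},V_j(x_j)\rangle\in[1/10,1].$$

e) *All coefficients of group $j$ are large.* Write $t_l=t_{j,l}$. Put $d_1=t_1-\beta$, $d_l=t_l-\psi(t_{l-1})$ for $2\le l\le L+1$, and $d_{L+2}=0$. Since $w_j=1$, and since the last two terms of $R_j$ are nondecreasing in the $t_l$,

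$$\partial F_0/\partial t_l\le d_l-\psi'(t_l)d_{l+1}.$$

If $t_l\le1-\tau$, part b) and (10) give $d_l\ge\min\{d_{l+1},0\}-\eta_0$. If $t_l>1-\tau$, this also holds, because $d_l\ge-\tau$. Backward induction yields $d_l\ge-(L+1)\eta_0$. Hence, for all $l$,

$$t_l\ge\beta-L\delta-(L+1)^2\eta_0\ge1/20.$$

f) *Contradiction.* Since $\sigma_k<3/4$ and $u_k\ge0$, the vector $u_k$ in the block $x_k$ is a test direction. Let $\gamma=\langle x_k,u_k\rangle\ge0$. By Lemma 1 and $S_k(\zeta)u_k=u_k$, the derivative of $F_0$ at $\bar z$ in this direction equals

$$-40\Lambda\gamma-2\gamma\sum_{j'}R_{j'}\frac{\partial w_{j'}}{\partial\sigma_k}-2\gamma w_kt_{k,1}-w_kt_{k,L}-w_{k-1}t_{k-1,L+1}.$$

By (8), the first three terms have a nonpositive sum. The last two are nonpositive, and one of them is at most $-1/20$ by part e), because $j\in\{k,k-1\}$. This contradicts (10). ∎

### 3.4. Proof of Theorem 2

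Let $\theta$ be uniform and $n\le T/(4p)$. We may assume that the output lies in $\Omega$. By (6), Lemma 2 with $\zeta=1-p$ gives $\mathbb E\langle x_T,\Pi_Tx_T\rangle\le e^{-8}$. By Proposition 1 and Markov's inequality, the output is $\varepsilon_0$-critical with probability at most $10e^{-8}<1/100$. The same bound then holds for some fixed $\theta$.

It remains to choose the parameters and rescale. Let $c_1$ be small and $C_1$ large, and put

$$L=\lceil2\log_2(MD/\varepsilon)\rceil+1,\qquad p=C_1L^{28}/m.$$

Let $T$ be the largest integer of the form $2^q-1$ not exceeding $c_1\Delta/(\varepsilon L^{16})$. We have $L\le C\ell$ and $\Delta/\varepsilon\le m\le(MD/\varepsilon)^2$. Hence (6) holds when the constant in the hypothesis of the theorem is large enough.

Put $\mu=\varepsilon/\varepsilon_0$ and

$$\alpha_1=\min\Big\{\frac D{4\sqrt T},\sqrt{\frac\mu\rho}\Big\},\qquad\alpha_2=\frac1{8L}\min\Big\{D,\sqrt{\frac\varepsilon\rho}\Big\}=\frac{\varepsilon\sqrt m}{8LM}.$$

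Use $(\alpha_1x,\alpha_2y)$ as the new variable, and multiply $g$ and $h$ by $\mu$. The $\varepsilon$-critical points of the new instance correspond exactly to the $\varepsilon_0$-critical points of the old one. Since $\varepsilon\le\mu\le C\varepsilon L^8$, the new instance has the following properties.

- Its diameter is at most $2\alpha_1\sqrt T+4L\alpha_2\le D$.
- Both moduli are at least $\mu/\max\{\alpha_1,\alpha_2\}^2\ge\rho$.
- Its gap is at most $C\varepsilon L^{12}T\le\Delta$.
- Its subgradient bound in the first variable is $C\max\{\varepsilon L^{12}T/D,\ L^8\sqrt{\rho\varepsilon T}\}\le M/2$, by (4) and the choice of $c_1$.
- Its subgradient bound in the second variable is $CL^{14}M/\sqrt{mp}\le M/2$, by the choice of $C_1$.

The instance is therefore admissible, and $n^*>T/(4p)\ge cm\Delta/(\varepsilon\ell^{44})$. ∎

## 4. Application to weakly convex learning

A loss $f(\cdot,\xi)$ is *$\rho$-weakly convex* on $\Omega$ if $f(\cdot,\xi)+\frac\rho2\|\cdot\|^2$ is convex there. This class includes convex losses with weakly convex sparsity penalties, and compositions of Lipschitz convex functions with smooth maps. For $F=\mathbb Ef(\cdot,\xi)+\chi_\Omega$, let $\hat x$ minimize $F+\rho\|\cdot-x\|^2$. The point $x$ is *$\eta$-stationary* if $2\rho\|x-\hat x\|\le\eta$, which means that the gradient of the Moreau envelope at $x$ has norm at most $\eta$.

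For $M$-Lipschitz losses with $F(0)-\min F\le\Delta$, the stochastic subgradient method finds such a point with probability $2/3$ from $O(\rho\Delta M^2/\eta^4)$ observations (Davis & Drusvyatskiy, 2019). The next theorem shows that this is optimal among all estimators. It also removes the logarithms from Theorem 2 when the components are sufficiently strongly convex.

**Theorem 3.**

a) *Assume (4) and $C\varepsilon\le\Delta\le\rho D^2$. Then*

$$c\,\frac{\Delta M^2}{\rho\varepsilon^2}\le n^*\le C\,\frac{\Delta M^2}{\rho\varepsilon^2}.$$

b) *Assume $C\eta^2\le\rho\Delta\le M^2$. For every estimator using at most $c\rho\Delta M^2/\eta^4$ observations, there is an instance with $M$-Lipschitz, $\rho$-weakly convex losses and gap at most $\Delta$ on which its output is $\eta$-stationary with probability at most $1/100$.*

The proof uses the encoding of Section 3.1 with a different program, and is given in Appendix A.

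## 5. Conclusion

In unrestricted dimension, a stochastic DC program needs as many observations as all the convex subproblems of DCA together, up to logarithmic factors. Reusing a fixed sample may reduce computation, but it cannot improve the worst-case exponent of the sample size.

Three questions are not settled here. Our instances have dimension doubly exponential in the length of the chain, so we do not determine the dependence on $d$. We do not know whether the logarithms in Theorem 2 can always be removed. Finally, the randomness of our instances lies in $g$, so the lower bounds do not cover the subclass in which $G$ is known and only $h$ is random.

## Appendix A. Proof of Theorem 3

We use Section 3.1 with $T\ge16$, $p\le1/T$ and $N$ sufficiently large. Let $\mathcal K_k$ be the cone generated by the vectors $\phi_{\kappa_k}(s)$. Each $P_{k,i}$ maps a generator to a positive multiple of a generator, so $\Pi_k\mathcal K_k\subset\mathcal K_k$. Put $B_k=(\mathrm{Id}-\Pi_k)/p$, and note that $B_k\succeq\mathrm{Id}-u_ku_k^\top$.

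We need a discrete analogue of a fact from quantum optics: mixtures of coherent states cannot have sub-Poissonian counts (see Mandel, 1979).

**Lemma 5.** *Let $k\le T$, let $x\in\mathcal K_k$ be a unit vector, and let $\lambda=\langle x,B_kx\rangle$. Then*

$$\|(\mathrm{Id}-P_{k,i})x\|^2\le1-\kappa_k^2,\qquad\|B_kx-\lambda x\|^2\ge\lambda/2-p\lambda^2.$$

*Proof.* Write $\phi=\phi_{\kappa_k}$ and $\gamma=1-\kappa_k^2\le1/2$. The quantity $\langle\phi(s),(\mathrm{Id}-P_{k,i})\phi(s')\rangle$ equals $\gamma\langle\phi(s),\phi(s')\rangle$ if $s_i=s_i'\ne\theta_i$, and is zero otherwise. This proves the first bound.

Write $x=\sum_s\nu_s\phi(s)$ with $\nu_s\ge0$. Draw $(s,s')$ with probability $\nu_s\nu_{s'}\langle\phi(s),\phi(s')\rangle$. Let $r$ count the indices with $s_i=s_i'\ne\theta_i$, and put $Z=(1-p\gamma)^r$. Then $\langle x,\Pi_kx\rangle=\mathbb EZ$. Since $\Pi_k^2=S_k((1-p)^2)$ and $1-Z\le rp\gamma$,

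$$\|\Pi_kx\|^2=\mathbb E\big[(1-p\gamma)^2+p^2\gamma(1-\gamma)\big]^r\ge\mathbb E\big[Z^2\big(1+p(1-Z)/2\big)\big].$$

With $X=(1-Z)/p$, we have $\mathbb EX=\lambda$ and $Z^2\ge1-2pX$. Therefore

$$\|B_kx\|^2\ge\mathbb EX^2+\tfrac12\mathbb E[Z^2X]\ge(1-p)\lambda^2+\lambda/2.$$

Subtracting $\lambda^2$ gives the second bound. ∎

**The program.** The symbols $\Omega,R,\Lambda,K$ are defined anew. Let

$$\Omega=\{(x_1,\dots,x_T):\ x_k\in\mathcal K_k,\ \sigma_k=\|x_k\|^2\le1\}.$$

Put $o_k=a_-(\sigma_k)^2$ and $s_k=\sum_{1\le j<k}o_j$, and define

$$R=\sum_{k=1}^Ta_-(s_k)R_k,\qquad R_k=o_k\langle x_k,U_{k-1}(x_{k-1})\rangle.$$

Only indices with $s_k<3/4$ contribute locally, and the sum of their $o_k$ is at most $2$. For these indices, $\|\nabla s_k\|^2\le Cs_k\le C$ and $\|\nabla^2s_k\|\le C$. The function $R_k$ depends on two consecutive blocks and satisfies $|R_k|\le o_k$, $\|\nabla R_k\|\le C\sqrt{o_k}$ and $\|\nabla^2R_k\|\le C$. The product rule and the Cauchy–Schwarz inequality thus bound $|R|$, $\|\nabla R\|$ and $\|\nabla^2R\|$ on $\Omega$ by a universal constant $\Lambda\ge1$.

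Let $a=200\Lambda$, $b=20a^2$, $K=a+\Lambda+1$, and

$$f(x,\xi)=b\sqrt{1+Y_A(x)}-\frac a2\|x\|^2-R(x),\qquad Y_A(x)=\frac1p\sum_k\|Q_{k,A}x_k\|^2.$$

The loss is $K$-weakly convex. The functions $h=\frac K2\|\cdot\|^2$ and $g=f+h$ are $1$-convex. All three have gradients of norm at most $C/\sqrt p$ on $\Omega$, and the gap is at most $CT$.

**Lemma 6.** *Suppose that $x\in\Omega$ satisfies $\langle\nabla F(x),v\rangle\ge-\|v\|/10$ for all $v$ in the tangent cone of $\Omega$ at $x$. Then $\langle x_T,u_T\rangle\ge0.9$.*

*Proof.* Let $B=\bigoplus_kB_k$, $\lambda=\langle x,Bx\rangle=\mathbb EY_A$ and $b'=b/\sqrt{1+\lambda}$. By Lemma 5 and (5), changing the membership of one index in $A$ changes $Y_A$ by at most $T2^T/(pN)$. The Efron–Stein inequality gives $\operatorname{Var}Y_A\le T^24^T/(p^2N)$.

The gradient of $\mathbb E\,b\sqrt{1+Y_A}$ differs from $b'Bx$ by at most $(b\sqrt T/p)\sqrt{\operatorname{Var}Y_A}$. For large $N$ this is at most $1/2$ throughout $\Omega$. Hence

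$$\langle b'Bx-ax,v\rangle\ge-2\Lambda\|v\|\qquad\text{for all tangent }v.\tag{11}$$

Put $\lambda_k=\langle x_k,B_kx_k\rangle/\sigma_k$, with $\lambda_k=0$ if $x_k=0$. Consider the directions with blocks

$$v_k=\lambda_kx_k-B_kx_k,\qquad v_k'=-\lambda_kx_k.$$

The direction $v'$ shrinks each block, so it is tangent. The direction $v$ is tangent because $\Pi_kx_k\in\mathcal K_k$ and $v_k\perp x_k$. By (11), $b'\|v\|\le2\Lambda$ and $b'\|v'\|\le2a\sqrt T$.

Summing Lemma 5 over the blocks gives $\lambda/2\le\|v\|^2+p\|v'\|^2$. Since $pT\le1$, we obtain $b^2\lambda/(1+\lambda)\le10a^2$. Thus $\lambda\le20a^2/b^2=1/b$.

Let $x^\circ$ consist of the blocks of $x$ with $\sigma_k<1$. It is a tangent direction, and (11) gives $a\|x^\circ\|^2\le1+2\Lambda\|x^\circ\|$. Hence $\|x^\circ\|<1/10$.

Suppose that some $\sigma_k<1$, and take the first such $k$. The vector $u_k$ in block $k$ is tangent. Along it, $Y_A$ is constant and all the $o_j$ are locally constant, with $s_k=0$ and $o_k=1$. The terms of $R$ with index above $k$ vanish. The derivative of $F$ in this direction is therefore

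$$-a\langle x_k,u_k\rangle-\langle u_{k-1},x_{k-1}\rangle^2\le-1/2.$$

Here we used the choice of $x_0$ if $k=1$, and $\langle u_{k-1},x_{k-1}\rangle^2\ge1-\lambda$ otherwise. This contradicts the hypothesis. So $\sigma_T=1$ and $\langle x_T,u_T\rangle^2\ge1-\lambda$, and the inner product is nonnegative. ∎

*Proof of Theorem 3.* Call an output *good* if it lies within distance $1/10$ of a point as in Lemma 6. Projection onto $\Omega$ preserves goodness, and a good output has $\langle x_T,u_T\rangle\ge0.8$. By Lemma 2 with $\zeta=0$, for any estimator with $n\le T/(4p)$ there is a $\theta$ for which the output is good with probability below $1/100$. We rescale the loss to $\mu f(\cdot/\alpha,\xi)$ on $\alpha\Omega$, and rescale $g$ and $h$ likewise.

a) Let $x$ be $\varepsilon_0$-critical in the normalized instance, and let $\hat x$ minimize $F+2K\|\cdot-x\|^2$. Lemma 4 gives $\|\hat x-x\|^2\le2\varepsilon_0/K$. Optimality gives $\langle\nabla F(\hat x),v\rangle\ge-4K\|\hat x-x\|\|v\|$ for tangent $v$. For a small universal $\varepsilon_0$, the point $x$ is therefore good.

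Take $\mu=\varepsilon/\varepsilon_0$, $\alpha=\sqrt{\mu/\rho}$, $p=C_1\rho\varepsilon/M^2$ and $T=\lfloor c_1\Delta/\varepsilon\rfloor$. Choose $C_1$ large and then $c_1$ small. The moduli are at least $\rho$, the gradients are bounded by $M$, and the gap is at most $\Delta$. The diameter is at most $2\alpha\sqrt T\le D$, because $\Delta\le\rho D^2$. Also, $pT\le1$ because $\rho\Delta\le M^2$, and $T\ge16$ because $\Delta\ge C\varepsilon$. Hence $n^*>T/(4p)\ge c\Delta M^2/(\rho\varepsilon^2)$. The upper bound is Theorem 1.

b) Take $\alpha=10K\eta/\rho$ and $\mu=10\eta\alpha$. The rescaled loss is $\rho$-weakly convex. In normalized variables, an $\eta$-stationary point is within $1/(20K)$ of its proximal point, and that proximal point satisfies the hypothesis of Lemma 6. So every $\eta$-stationary point is good.

Take $p=C_1\eta^2/M^2$ and $T=\lfloor c_1\rho\Delta/\eta^2\rfloor$. As in part a), the losses are $M$-Lipschitz, the gap is at most $\Delta$, $pT\le1$ and $T\ge16$. Finally, $T/(4p)\ge c\rho\Delta M^2/\eta^4$. ∎

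## References

Agarwal, A., Bartlett, P. L., Ravikumar, P., & Wainwright, M. J. (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 58, 3235–3249.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., & Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 165–214.

Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., & Ullah, E. (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*. arXiv:2206.00846.

Carmon, Y., Duchi, J. C., Hinder, O., & Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 71–120.

Chen, Q., Wu, W., Zhang, H., Zhang, C., Zheng, C., Fang, C., Li, H., & Lin, Z. (2026). Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.

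Davis, D., & Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29, 207–239.

Davis, D., & Drusvyatskiy, D. (2022). Graphical convergence of subgradients in nonconvex optimization and learning. *Mathematics of Operations Research*, 47. arXiv:1810.07590.

Foster, D. J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., & Woodworth, B. (2019). The complexity of making the gradient small in stochastic convex optimization. *COLT*. arXiv:1902.04686.

Hu, Q., Qi, Q., Lu, Z., & Yang, T. (2024). Single-loop stochastic algorithms for difference of max-structured weakly convex functions. *NeurIPS*.

Lacoste-Julien, S., Schmidt, M., & Bach, F. (2012). A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

Le Thi, H. A., Le, H. M., Phan, D. N., & Tran, B. (2020). Stochastic DCA for minimizing a large sum of DC functions with application to multi-class logistic regression. *Neural Networks*, 132, 220–231. arXiv:1911.03992.

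Li, J., & Pan, S. (2026). Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.

Mandel, L. (1979). Sub-Poissonian photon statistics in resonance fluorescence. *Optics Letters*, 4, 205–207.

Nemirovski, A., Juditsky, A., Lan, G., & Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 1574–1609.

Nitanda, A., & Suzuki, T. (2017). Stochastic difference of convex algorithm and its application to training deep Boltzmann machines. *AISTATS*.

Peng, Y., Tang, Z., & Jia, W. (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

Pham Dinh, T., & Le Thi, H. A. (1997). Convex analysis approach to DC programming: Theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22, 289–355.

Shalev-Shwartz, S., Shamir, O., Srebro, N., & Sridharan, K. (2009). Stochastic convex optimization. *COLT*.

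Xu, Y., Qi, Q., Lin, Q., Jin, R., & Yang, T. (2019). Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence. *ICML*. arXiv:1811.11829.
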